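\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Loc}{Loc}

\title{Facility Location Determines the Number of Spare Qubits\\ for Fault Tolerance on Bounded-Degree Chips\\ up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise-aware compilation reduces the errors of a quantum circuit, whereas error correction removes them.
However, error correction occupies qubits, and their number depends on the connectivity of the chip.
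Here, we show that this number is governed by a facility location problem.
For a connected coupling graph on $n$ qubits and an error rate $\eps$, let $\kappa$ be the minimum of $|A|+\eps\sum_v\dist(v,A)$ over all non-empty vertex sets $A$.
First, we consider independent dephasing or depolarizing noise.
We prove that every adaptive protocol which stores $k$ qubits for at least $1/\eps$ steps with entanglement fidelity at least $1/2$ has $n-k\ge0.41\kappa-1$ spare qubits.
Second, for bounded degree and sufficiently small $\eps$, we show that $\kappa\cdot\operatorname{polylog}(1/\eps)$ spare qubits suffice.
With them, the chip stores quantum states and samples from arbitrary circuits of polynomial size, with inverse polynomial error and polynomial slowdown.
The construction tolerates local stochastic noise, including crosstalk on a bounded number of spectator qubits.
It assumes mid-circuit measurements and noiseless, instantaneous classical control.
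On large $d$-dimensional lattices, the optimal fraction of spare qubits for storage is thus $\eps^{d/(d+1)}$ up to logarithmic factors, which is $\eps^{2/3}$ for square and heavy-hexagonal chips.
The upper bound is asymptotic, and its constants are far from practical.
\end{abstract}

\section{Introduction}

Applications such as quantum optimization depend on the quality of individual samples.
Error mitigation by classical post-processing mostly targets expectation values, and its number of shots grows exponentially with the amount of noise~\cite{Temme,Quek}.
Wagner, Egger and Liers~\cite{WEL} therefore address noise in the compiler.
They measure the crosstalk of two-qubit gates on neighboring qubits and avoid the worst components by routing with an integer program.
Two observations motivate their work: present chips have too few qubits for error correction, and no cheap method is known to mitigate the errors of samples.
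Routing alone cannot remove the noise, since the gates which it selects still fail.
This leads to a quantitative question.
Given the coupling graph and the error rate of a chip, how many of its qubits must a circuit leave unused so that a compiler can remove the noise?
We refer to these qubits as \emph{spare} qubits.

\paragraph{Existing fault-tolerant constructions.}
The threshold theorem holds for nearest-neighbor gates, but multiplies the number of qubits by a polylogarithmic factor~\cite{AB}.
Without connectivity restrictions, a constant factor suffices~\cite{Gottesman,FGL,YK}, and the approach of Ref.~\cite{Gottesman} can bring this factor close to one at low noise.
Closest to our work, Gidney and Bergamaschi~\cite{GB} construct a fault-tolerant computer on a line in which more than $1/20$ of the qubits carry data.
A different line of work saves ancillas within a code block.
Chao and Reichardt~\cite{CR1,CR2} correct errors and compute with a few flag qubits, and Reichardt~\cite{Reichardt} avoids ancillas for some small codes.
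Tansuwannont et al.~\cite{TCL} use the structure of cyclic codes to distinguish the consecutive errors which arise in flagged circuits.
Finally, coherent Pauli checks improve the samples of Clifford circuits with few ancillas, at the cost of post-selection~\cite{CPC}.

\paragraph{Existing lower bounds.}
Fawzi, M\"uller-Hermes and Shayeghi~\cite{FMS} bound the rate of a fault-tolerant scheme by the quantum capacity of the noise, see also Ref.~\cite{NCV}.
This bound is insensitive to the coupling graph.
For depolarizing noise of rate $\eps$, it forces a fraction of at most $O(\eps\log(1/\eps))$ of spare qubits.
The trade-off of Bravyi, Poulin and Terhal~\cite{BPT} does depend on geometry, but concerns codes with local checks.
Baspin, Fawzi and Shayeghi~\cite{BFS} treat noisy local circuits.
However, their bound weakens with the depth of the error correction circuit, as discussed in Ref.~\cite{GB}.
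To our knowledge, the dependence of the number of spare qubits on $\eps$ has not been determined even for the line or the square lattice.

\paragraph{Our contribution.}
Consider the facility location problem on the coupling graph in which opening a facility costs $1$ and serving a vertex costs $\eps$ per edge.
Let $\kappa$ be its optimal value.
First, we show that storing quantum information for $1/\eps$ steps under independent noise requires at least $0.41\kappa-1$ spare qubits.
This holds for all adaptive protocols, with free classical communication and an arbitrary decoder.
Second, on every connected graph of bounded degree and for small $\eps$, we show that $O(\kappa\log^{37}(1/\eps))$ spare qubits suffice for storage and for computations of polynomial size.
Here, the noise is local stochastic and may include crosstalk.
We assume mid-circuit measurements and noiseless, instantaneous classical control, and we allow a polynomial slowdown.
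The logarithmic factor does not depend on the size of the chip.
Moreover, the graph need not be regular in any sense, so broken qubits and couplers can be deleted as long as it remains connected.

On large two-dimensional lattices, the resulting fraction of spare qubits is $\eps^{2/3}$ up to logarithmic factors.
Thus, the achievable rate tends to one as the noise decreases, but polynomially more slowly than the capacity bound suggests.
Furthermore, consider a circuit whose depth is at least the diameter of the chip and which suffers $\lambda$ faults on average.
Then $O((1+\lambda)\log^{37}(1/\eps))$ spare qubits yield almost ideal samples without post-selection.

The construction has two main ingredients.
A routing schedule lets qubits close to a facility be checked often and distant qubits be checked rarely, although they share the same couplers.
Additionally, we show that quantum BCH codes correct the high-weight errors which arise when their checks are measured in place along a tree, without any ancilla, flag or cat state.

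\paragraph{Structure.}
Section~\ref{sec:model} introduces the model and states the two theorems.
We prove the lower bound in Section~\ref{sec:lower}.
The upper bound combines the routing schedule of Section~\ref{sec:routing}, the gadgets of Section~\ref{sec:codes} and the recursion of Section~\ref{sec:recursion}.
Section~\ref{sec:appl} applies the results to lattices and to sampling, and Section~\ref{sec:concl} concludes.

\section{Spare Qubits and Facility Location}\label{sec:model}
We first define chips, protocols and noise.
Next, we introduce the facility location problem and state our results.
All logarithms are to base two.

\subsection{Chips, Protocols and Noise}
A \emph{chip} is a connected graph $H=(V,E)$ with one qubit at each of its $n$ vertices, together with a family of non-empty subsets of $V$, called \emph{patches}.
A patch is a set of qubits which a single fault can disturb, and the family may contain repetitions.
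The chip is \emph{$w$-sparse} if all degrees are at most $w$, every patch has at most $w$ vertices, and every vertex lies in at most $w$ patches.
For example, the crosstalk studied in Ref.~\cite{WEL} acts on a driven edge and its neighbors.
If $H$ has maximum degree $\Delta$, these sets and all single vertices form a $(\Delta^2+1)$-sparse chip.

A \emph{protocol} proceeds in steps.
In each step, a classical controller chooses operations on disjoint vertices and edges, depending on the \emph{record} of all previous outcomes.
The operations are one- and two-qubit Clifford gates, the gates $T^{\pm1}$ with $T=\operatorname{diag}(1,e^{i\pi/4})$, and projective $Z$ measurements.
The controller is noiseless, and its computations take no steps.

A \emph{fault} is a pair $(F,u)$ of a patch and a step.
Under \emph{noise of rate $\eps$}, a random set $\Phi$ of faults is drawn such that
\begin{align}\label{eq:ls}
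\Pr[\Psi\subseteq\Phi]\le\eps^{|\Psi|}\qquad\text{for every set $\Psi$ of faults.}
\end{align}
An operation in step $u$ is \emph{faulty} if it meets a patch $F$ with $(F,u)\in\Phi$.
In each step, the other operations are executed first.
Afterwards, an adversary acts arbitrarily on the qubits of the faulty patches and operations, and chooses the outcomes of the faulty measurements.
The adversary knows $\Phi$ and the record, and has a quantum memory.
Thus, a fault disturbs at most $2w$ qubits.
Idle qubits are noisy, too.

To \emph{store $k$ qubits for $\tau$ steps}, a noiseless encoder maps halves of $k$ Bell pairs to the chip and the classical record.
Next, a protocol runs for $\tau$ noisy steps.
Finally, a noiseless decoder either aborts or returns $k$ qubits.
The \emph{score} is the probability that the decoder does not abort and that the output passes the projection onto the $k$ Bell pairs.
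Without aborts, this is the entanglement fidelity.

\subsection{The Facility Location Problem}
For $0<\eps\le1$, we define
\begin{align}\label{eq:fl}
\kappa=\kappa_\eps(H):=\min_{\emptyset\neq A\subseteq V}\Big(|A|+\eps\sum_{v\in V}\dist(v,A)\Big).
\end{align}
This is a metric uncapacitated facility location problem.
A solution of cost at most $3\kappa$ can be computed in polynomial time~\cite{JV}.
Intuitively, a facility is a place where syndromes are measured, which costs a qubit.
The second term counts the errors which accumulate while information travels to the facilities.

\begin{lemma}\label{lem:kappa}
It holds that $\max\{1,\eps n\}\le\kappa\le1+\min\{3\sqrt\eps\,n,\ \eps n\diam(H)\}$.
\end{lemma}
\begin{proof}
Every solution has a facility, and every vertex contributes at least $\eps$ to its cost.
A single facility costs at most $1+\eps n\diam(H)$.
Finally, let $r=\lfloor\eps^{-1/2}\rfloor$ and let $A$ be a maximal set with pairwise distances larger than $2r$.
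If $|A|>1$, the balls of radius $r$ around its vertices are disjoint and have at least $r+1$ vertices each.
Hence, $A$ costs at most $1+\sqrt\eps\,n+2r\eps n$.
\end{proof}

\subsection{Main Results}
The lower bound holds for every connected graph and for a wider class of operations than defined above.

\begin{theorem}\label{thm:lower}
Suppose that after every step, each qubit is completely dephased with probability $\eps$, independently of all other qubits and steps.
Then every protocol which stores $k$ qubits for $\tau\ge1/\eps$ steps has score at most
\[2^{n-k}\,(3/4)^{\kappa}.\]
This remains true if arbitrary quantum instruments on vertices and edges are allowed, and for depolarizing instead of dephasing noise.
In particular, a score of at least $1/2$ requires $n-k\ge0.41\kappa-1$.
\end{theorem}

If all single vertices are patches, the noise in Theorem~\ref{thm:lower} is noise of rate $\eps$.
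Thus, part (b) of the next theorem matches the lower bound up to a factor polylogarithmic in $1/\eps$.

\begin{theorem}\label{thm:upper}
For all integers $w,a\ge1$ there are constants $\eps_0,c>0$ with the following property.
Consider a $w$-sparse chip with $n$ qubits under noise of rate $\eps\le\eps_0$, and let
\[1\le k\le n-c\,\kappa\log^{37}(1/\eps).\]
\begin{enumerate}
\item[(a)] For every Clifford+$T$ circuit on $k$ qubits with at most $(n/\eps)^a$ gates and arbitrary connectivity, there is a protocol which samples from its output distribution up to total variation distance $(\eps/n)^a$. Initialization and readout are noisy, and no run is discarded.
\item[(b)] There is a protocol which stores $k$ qubits for at least $(n/\eps)^a$ steps with score at least $1-(\eps/n)^a$.
\end{enumerate}
The number of steps and the total classical running time are polynomial in $n/\eps$.
\end{theorem}

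Circuits with other one- and two-qubit gates can first be approximated by the Solovay--Kitaev algorithm, which needs no ancillas~\cite{DN}.

\section{Lower Bound via Light Cones}\label{sec:lower}
A dephasing fault is a measurement by the environment, so it projects onto a subspace of half the dimension.
A protocol can recover from successive faults with the same spare qubit.
However, faults which cannot influence each other act as if they were simultaneous.
Rank arguments of this type are known for monitored circuits~\cite{SRN}.
We show that the earliest faults form a solution of Problem~\eqref{eq:fl}, in a way reminiscent of randomized facility opening~\cite{Meyerson}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A \emph{location} is a pair $(v,u)\in V\times\{1,\dots,\tau\}$, and it is a fault if noise acts on $v$ after step $u$.
We say that $(v',u')$ \emph{precedes} $(v,u)$ if $u'<u$ and $\dist(v',v)\le u-u'$.
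This relation is transitive.
A location is \emph{exposed} if no fault precedes it.
Let $N$ be the number of exposed locations and $M$ the number of exposed faults.

First, we fix the faults and show that the score is at most $2^{n-k-M}$.
We decompose the encoder, the instruments, the noise and the decoder into Kraus operators.
Complete dephasing and complete depolarization have Kraus operators of rank one.
A choice of all Kraus operators fixes the record, and therefore a circuit of linear maps on vertices and edges.
If this circuit has a directed path from one fault to another, the first precedes the second.
Hence, no directed path connects two exposed faults.
We may thus reorder the circuit so that all ancestors of exposed faults come first, followed by the exposed faults, which lie on distinct qubits.
It follows that the circuit has rank at most $2^{n-M}$.
So the final vector of this branch has Schmidt rank at most $2^{n-M}$ between the output and the untouched halves of the Bell pairs.
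By the Cauchy--Schwarz inequality, its squared overlap with the Bell pairs is at most $2^{n-M-k}$ times its squared norm.
Summing over the accepted branches gives the claim.

Second, we show that every set of faults satisfies
\begin{align}\label{eq:det}
M+\eps N\ge\kappa.
\end{align}
The exposed locations at a vertex $v$ are $(v,1),\dots,(v,N_v)$ for some $N_v\le\tau$.
Let $A$ consist of the vertices of the exposed faults and of all $v$ with $N_v=\tau$.
A vertex of the second kind contributes $1\le\eps N_v$ to the cost of $A$.
If $N_v<\tau$, some fault precedes $(v,N_v+1)$.
An earliest such fault is exposed, so $\dist(v,A)\le N_v$.
Thus, $A$ is non-empty and costs at most $M+\eps N$.

Finally, we reveal the locations in the order of time.
Whether a location is exposed depends only on earlier steps.
Each exposed location multiplies $(2/3)^M(4/3)^{\eps N}$ by a factor with conditional expectation
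\[(1-\eps/3)(4/3)^\eps\le(1-\eps/3)(1+\eps/3)\le1.\]
Hence, this quantity has expectation at most one.
By~\eqref{eq:det},
\[\mathbb{E}\big[2^{-M}\big]=\mathbb{E}\big[(2/3)^M(3/4)^M\big]\le(3/4)^\kappa\,\mathbb{E}\big[(2/3)^M(4/3)^{\eps N}\big]\le(3/4)^\kappa.\]
The last statement of the theorem follows from $\log(4/3)>0.41$.
\end{proof}

\section{Routing and Scheduling via Facility Location}\label{sec:routing}
We now turn a solution of Problem~\eqref{eq:fl} into a partition of the chip into \emph{modules}.
Each module can measure arbitrary Pauli operators so quickly that it is unlikely to suffer a fault in the meantime.
Until the end of Section~\ref{sec:onelevel}, we fix a $w$-sparse chip, a rate $\eps$, a number $C\ge1$ and an integer $t$ with
\begin{align}\label{eq:par}
t\ge\max\{t_0,\ w,\ C\log(1/\eps)\},\qquad\eps\le t^{-60},\qquad n\ge s:=t^9.
\end{align}
Here, $t_0$ is a sufficiently large absolute constant, so that a factor $t$ absorbs absolute constants.
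We make no attempt to optimize exponents.

\subsection{Parallel Sweeps with Different Clocks}
The qubits of a module are linearly ordered.
A \emph{merge sequence} starts from single qubits and repeatedly unites two neighboring intervals $I<I'$, until one interval remains.
Given a merge sequence, a \emph{sweep} is a Clifford circuit of the following form.
It starts with single-qubit gates.
In the \emph{upward pass}, it applies one gate to the pair $(\min I,\min I')$ for each merge.
In the \emph{downward pass}, it applies another gate to each of these pairs in reverse order.
It ends with single-qubit gates.
In particular, the inverse of a sweep is a sweep.

Modules need not be connected in $H$.
We call two modules \emph{adjacent} if an edge of $H$ joins them, and we set $r_j:=4^js$.

\begin{lemma}\label{lem:layout}
In polynomial time, $V$ can be partitioned into at most $t^{28}\kappa$ modules, each with a class $j\ge0$, an order and a merge sequence, such that the following holds.
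\begin{enumerate}
\item[(i)] A module of class $j$ has between $s$ and $4t^{-17}/(\eps r_j)$ qubits, and $r_j\le16\eps^{-1/2}$.
\item[(ii)] The classes of adjacent modules differ by at most one.
\item[(iii)] Divide the time of each module of class $j$ into \emph{slots} of $24wr_j$ steps. All modules can simultaneously execute an arbitrary sweep in each of their slots. This uses additional \emph{transport swaps}, which are the same in every slot and independent of the chosen gates. In the first step of each slot, the qubits of the module are at their own vertices and are free for other operations. The sweep follows this step.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Facilities.}
We take a solution of cost at most $3\kappa$ and add vertices as long as this lowers the cost.
Let $A_0$ be the result.
Opening a vertex at distance $\delta$ from $A_0$ saves at least $\eps(\delta+(\delta-2)+\cdots)\ge\eps\delta^2/4$ along a shortest path.
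Hence, $\delta\le2\eps^{-1/2}$.
Let $A\subseteq A_0$ be maximal with pairwise distances larger than $2s$.
The \emph{height} $h(v):=\dist(v,A)$ satisfies $h(v)\le\dist(v,A_0)+2s\le4\eps^{-1/2}$.
We fix a shortest-path forest with roots $A$.
Each tree contains the ball of radius $s$ around its root.

\emph{Classes.}
For each tree, let $j^*\ge0$ be minimal such that all its heights are less than $2r_{j^*}$.
The class of a vertex $v$ in this tree is the least $j\ge0$ with $h(v)<r_j$, or $j^*$ if that is smaller.
A vertex of class $j$ has $h(v)<2r_j$, and $h(v)\ge r_{j-1}$ if $j\ge1$.
This gives $r_j\le16\eps^{-1/2}$, so there are at most $t$ classes.
Heights of neighbors in $H$ differ by at most one.
Thus, neighbors of classes $i<j$ satisfy $r_{j-1}\le2r_i$, which proves (ii).
Moreover, each class $j\le j^*$ has at least $s$ vertices in the tree.
For $j=0$, it contains the ball of radius $s-1$ around the root.
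For $j\ge1$, it contains vertices of all heights from $r_{j-1}$ to $2r_{j-1}$, by minimality of $j^*$.

\emph{Modules.}
Let $K_j:=\lceil t^{-18}/(\eps r_j)\rceil$, which is at least $s$ by~\eqref{eq:par}.
For each tree and each $j\le j^*$, consider the subtree of vertices of class at most $j$.
We repeatedly cut off a minimal rooted branch with at least $K_j$ vertices of class $j$.
It has at most $wK_j$ of them.
What remains in the end is attached to an adjacent piece, if there is one.
We call the resulting disjoint subtrees \emph{frames} of class $j$.
The vertices of class $j$ in a frame form a module, and we prune all branches of the frame which do not meet this module.
Each module has between $s$ and $(w+1)K_j$ vertices, which proves (i).
A vertex of class $j$ satisfies $r_j\le s+4h(v)\le9s+4\dist(v,A_0)$.
Using $\eps n\le\kappa$, the number of modules is therefore at most
\[t|A|+t^{18}\eps\sum_{v\in V}\big(9s+4\dist(v,A_0)\big)\le t^{28}\kappa.\]

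\emph{Sweeps.}
We order the children of each vertex in a frame and order the module by a preorder traversal.
Let $u_j:=2wr_j$, so that a slot has $12u_j$ steps.
The \emph{center} $\theta$ of a sweep is step number $7u_j$ of its slot.
In the upward pass, the edge from a vertex $v$ to its $l$-th child $v'$ is processed in step $\theta-wh(v')+l-1$.
If $v$ is not in the module and $l=1$, we apply a transport swap.
By induction, once the edges to the first $l$ children of $v$ have been processed, $v$ holds the first module qubit of the interval formed by $v$ and these $l$ branches.
Hence, every other edge is processed when its ends hold the first qubits of two neighboring intervals.
These edges define the merge sequence, and we apply the gates of the sweep to them.
The downward pass is the mirror image with respect to $\theta$ and undoes the transport swaps.
The single-qubit gates are applied in steps $\theta\pm u_j$.
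In isolation, this executes the sweep and acts as the identity on all other qubits.

It remains to exclude collisions.
A vertex $v$ of class $i$ lies in at most one frame of each class $j\ge i$, and in no other frame.
Since $h(v)+1\le2r_i$, every sweep uses $v$ only within $u_i$ steps of its center.
Modulo $12u_i$, the centers of class $i$ are equal to $7u_i$.
The centers of a class $j>i$ are equal to $7\cdot4^{j-i}u_i\equiv4u_i$.
In particular, centers of different classes never coincide.
Thus, the sweeps use $v$ in disjoint time intervals, which are ordered by their centers and avoid the first step of each slot of class $i$.
The parallel circuit is therefore the same as the one which executes the sweeps and the first-step operations one after another.
This proves (iii).
\end{proof}

From now on, we follow each qubit through the transport swaps and omit them.

\subsection{In-Place Access to Pauli Operators}
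A fault in a parity circuit can spread to many qubits.
For sweeps, the resulting errors have a simple form.
We denote by $P|_I$ the restriction of a Pauli operator $P$ to an interval $I$, which may be empty.
A \emph{hook} of $P$ is the product of some $P|_I$ and a Pauli operator of weight at most two.
We ignore phases of errors.

\begin{lemma}\label{lem:gather}
Let $P\ne\pm1$ be a Hermitian Pauli operator on a module, and let $x$ be one of its qubits.
There is a sweep $G$ with $GPG^\dagger=Z_x$ and the following property.
For every initial part $G_0$ of $G$ and every single-qubit Pauli operator $Q$, the operator $G_0^\dagger QG_0$ is a hook of $P$.
\end{lemma}
\begin{proof}
Single-qubit gates turn $P$ into the product of $Z$ over its support.
In the upward pass, we maintain that for each current interval $I$ which meets the support, $P|_I$ has been mapped to $Z_{\min I}$.
Consider a merge of $I<I'$.
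If $I'$ misses the support, we do nothing.
If only $I'$ meets it, we swap.
Otherwise, we apply a CX gate from $\min I'$ to $\min I$.
In the downward pass, we swap whenever $x\in I'$.
This gives $GPG^\dagger=Z_x$.

If we follow the qubits through these swaps as well, only the CX gates remain.
Each qubit in the support is first a target several times, then a control at most once, and idle afterwards.
Thus, $Z$ on this qubit propagates back to the product of $Z$ over the support within an interval.
An $X$ propagates back to itself and to at most one further qubit, which has only been a target up to that time.
Qubits outside the support take part in no CX gate.
\end{proof}

An \emph{access} to $P$ takes two slots.
We execute $G$, then measure $Z_x$ or apply a diagonal gate to $x$, and then execute $G^\dagger$.
This measures $P$ or applies a function of $P$, without an ancilla.
Two adjacent modules can also move operators $P_1$ and $P_2$ to the ends of an edge and apply a CZ gate there.
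If their classes differ, the faster module uses only every fourth slot.
By Lemma~\ref{lem:gather}, a single-qubit Pauli error during an access is equivalent to a hook before or after it.

\section{Fault-Tolerant Gates via Cyclic Codes}\label{sec:codes}
Hooks can have a weight far beyond the distance of a code of high rate.
In Section~\ref{sec:bch}, we show that BCH codes correct them nevertheless, because their checks obey short linear recurrences.
We then derive error correction cycles and universal gadgets.
Let $f$ be the least integer with $t^f\ge4\eps^{-2C}$.
This is the number of faults which a gadget tolerates, and $f\le t$ by~\eqref{eq:par}.

\subsection{Correcting Hooks with BCH Codes}\label{sec:bch}
Let $R:=160t^4$.
We split each module into consecutive \emph{blocks} whose lengths have the form $\nu=2^m-1$.
As long as at least $2(R+1)^2$ qubits remain, we take the longest possible block, which covers at least half of them.
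The last qubits stay unused.
Since a module has less than $1/\eps-1$ qubits, there are at most $t$ blocks.
Each has $m\le t$ and $\nu\ge(R+1)^2$.

Every block carries a quantum BCH code~\cite{GrasslBeth}, for which we choose particular generators.
We identify $\F_2^\nu$ with $\cR:=\F_2[z]/(z^\nu-1)$ and fix a primitive element $\alpha$ of $\F_{2^m}$.
The \emph{spectrum} of $y\in\cR$ is the set of all $i\in\mathbb{Z}_\nu$ with $y(\alpha^i)\neq0$.
It is a union of \emph{orbits} under $i\mapsto2i$, each of size at most $m$.
We use the following standard facts~\cite{MS}.
The space $\cR$ is the direct sum of the spaces $\cR_O$ of vectors with spectrum in an orbit $O$, and $\dim\cR_O=|O|$.
The standard inner product pairs $\cR_O$ non-degenerately with $\cR_{-O}$ and vanishes on all other pairs.
Furthermore, the BCH bound states that a non-zero vector with $y(\alpha)=\dots=y(\alpha^R)=0$ has weight larger than $R$.
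Finally, a vector of weight at most $R/2$ can be recovered from these $R$ values in polynomial time.

Let $\Sigma$ be the union of the orbits of $1,\dots,R$.
Doubling rotates the $m$ binary digits of an exponent, and negation complements them.
The elements of $\Sigma$ have at most $\log(R+1)<m/2$ non-zero digits, so $\Sigma\cap-\Sigma=\emptyset$.
As stabilizer \emph{generators} we take $X^y$ and $Z^y$, where $y$ runs through a basis of each $\cR_O$ with $O\subseteq-\Sigma$.
They commute, and there are at most $2tR$ of them.
The syndrome of an error determines the values of its $X$ part and its $Z$ part at $\alpha,\dots,\alpha^R$.
For each orbit $O$ outside $\Sigma\cup-\Sigma$, a basis of $\cR_O$ and its dual basis in $\cR_{-O}$ define logical $X$ and $Z$ operators.
Thus, each generator and each logical $X$ or $Z$ has a spectrum of size at most $t$.

In every block, we reserve $12f+7$ logical qubits as \emph{workspace} and call the others \emph{data qubits}.
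In each module, the number of qubits exceeds the number of data qubits by at most
\begin{align}\label{eq:loss}
2(R+1)^2+t(2tR+12f+7)<s.
\end{align}
In particular, every module has a data qubit.

Let $P$ be a logical Pauli operator on at most three logical qubits of a block, possibly the identity.
We always represent it by the corresponding product of the chosen logical operators.
An error on the block has \emph{order at most $r$} if it is a product of $r$ factors, each consisting of at most $2w$ hooks of one generator or of $P$.
It is \emph{plain} if only generators are used.

\begin{lemma}\label{lem:bch}
Two errors of order at most $2f$ with the same syndrome differ by an element of the group generated by the stabilizers and $P$.
Given $P$ and the syndrome, such an error can be computed up to this group in time $t^{O(f)}\nu^{O(1)}$.
\end{lemma}
\begin{proof}
We write Pauli operators additively as elements of $\cR^2$.
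A \emph{segment} is one of the $\nu$ cyclic intervals of length $\ell:=5t^2$.
Let $\Gamma$ consist of $P$ and at most $2f$ generators.
We call $e\in\cR^2$ \emph{$\Gamma$-regular} if on all but $R/2$ segments it agrees with an element of the span of $\Gamma$, which may depend on the segment.
A hook of $Q$ agrees with $0$ or $Q$ on all but $4\ell$ segments.
Since $2f\cdot2w\cdot4\ell\le R/2$, every error of order at most $2f$ is $\Gamma$-regular for some $\Gamma$.

Let $e$ be $\Gamma$-regular, let $e'$ be $\Gamma'$-regular, and let both have the same syndrome.
Let $g\in\F_2[z]$ be the product of $z-\alpha^i$ over all $i$ in the spectra of the $X$ and $Z$ parts of $\Gamma\cup\Gamma'$.
Then $gQ=0$ for all $Q$ in the span of $\Gamma\cup\Gamma'$, and $\deg g\le(4f+6)t<\ell$.
The entry of $g(e+e')$ at a position depends only on the segment which ends there.
Hence, $g(e+e')$ has weight at most $R$.
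It also vanishes at $\alpha,\dots,\alpha^R$, so it is zero by the BCH bound.
Since $\nu>R$, there is a segment on which $e+e'$ agrees with some $Q$ in the span.
Now, $e+e'+Q$ vanishes on this segment and obeys the recurrence $g(e+e'+Q)=0$, whose order is less than $\ell$.
Thus, $e+e'=Q$.

To decode, it therefore suffices to find any regular vector with the given syndrome.
We try all $t^{O(f)}$ sets $\Gamma$ and define $g$ from $\Gamma$ alone.
For the right choice, the unknown error $e$ is $\Gamma$-regular, so $ge$ has weight at most $R/2$.
We recover $ge$ from the known values $g(\alpha^i)e(\alpha^i)$.
After adding an element of the span of $\Gamma$ to $e$, we may assume that $e$ vanishes on some segment.
This changes neither $ge$, nor the syndrome, nor regularity.
We try all segments and compute $e$ from $ge$ by the recurrence.
Each candidate is tested for its syndrome and for regularity in time $2^{O(f)}\nu^{O(1)}$.
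\end{proof}

\subsection{Error Correction Cycles}
A \emph{cycle} acts on one module or on two adjacent modules.
It starts with an optional access, whose operator $P_B$ on each block $B$ is a logical Pauli operator on at most three logical qubits.
Next, we repeat the syndrome measurement as proposed by Shor~\cite{Shor}.
A \emph{round} measures all generators of all blocks by successive accesses.
We perform $(f+1)^2$ rounds and select the first $f+1$ consecutive rounds with equal results.
Finally, we decode this syndrome by Lemma~\ref{lem:bch} and apply the correction.
If the decoder finds no regular vector, we apply any Pauli operator with this syndrome.
If no rounds can be selected, we apply no correction.
A cycle takes $O(t^8)$ slots.

In the remainder of this section, we only consider \emph{Pauli faults}.
A Pauli fault applies Pauli operators to at most $2w$ qubits after one step.
It may also cancel measurements in this step and replace their outcomes.
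Once the Pauli faults and the record are fixed, a cycle is a linear map.
A \emph{code state} is a state in which all blocks have trivial syndrome.
Errors on unused qubits commute with all error-free accesses, and we omit them.

\begin{lemma}\label{lem:cycle}
Fix $r\le f$ Pauli faults in a cycle and a record.
There is an error $E_{\mathrm{out}}$, plain and of order at most $r$ on each block, with the following properties.
\begin{enumerate}
\item[(a)] For every input, the output is $E_{\mathrm{out}}$ times a multiple of a code state.
\item[(b)] Let $E_{\mathrm{in}}$ be plain and of order at most $f$ on each block.
Then there is an operator $\Lambda$ in the algebra generated by the $P_B$ such that the cycle maps $E_{\mathrm{in}}\psi$ to $E_{\mathrm{out}}\Lambda\psi$ for all code states $\psi$.
If $r=0$ and $E_{\mathrm{in}}=1$, then $\Lambda$ is a multiple of the intended gate or of the projector onto the reported outcome.
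\end{enumerate}
\end{lemma}
\begin{proof}
At most $f$ rounds contain a fault, so there are $f+1$ consecutive rounds without one.
Their results agree unless the map is zero.
Hence, we may assume that rounds are selected.
One of the selected rounds has no fault and projects onto the reported syndrome.
Let $E_{\mathrm{out}}$ be the product of the hooks caused by later faults.
The projector of a generator acts as $0$ or $1$ on every space of fixed syndrome.
Since the correction has the reported syndrome, (a) follows.

For (b), the initial access is a function of the commuting operators $P_B$, preceded and followed by hooks.
Moving a Pauli operator through this function only changes the signs of its arguments.
At the fault-free round, the state is thus $E\Lambda_0\psi$.
Here, $\Lambda_0$ lies in the algebra, and $E$ has order at most $2f$ on each block and has the reported syndrome, unless the state is zero.
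By Lemma~\ref{lem:bch}, the correction equals $E$ up to stabilizers and the operators $P_B$.
We absorb the latter into $\Lambda$.
Without faults and input errors, the syndrome is trivial, and we let the decoder return the identity for this syndrome.
\end{proof}

\subsection{Universal Gadgets}
We separate the data qubits from the errors as in Ref.~\cite{AGP}.
A syndrome $\sigma$ of a block is \emph{tidy} if it belongs to a plain error of order at most $f$.
In this case, let $E_\sigma$ be such an error, and otherwise let $E_\sigma$ be any Pauli operator with syndrome $\sigma$.
The unitary map $\psi\otimes\ket\sigma\mapsto E_\sigma\psi$ factorizes the space of the block.
Thus, the space of a module is the tensor product of its data qubits and a \emph{remainder}, which consists of syndromes, workspace and unused qubits.
A state of a module is tidy if it is supported on tidy syndromes.
By Lemma~\ref{lem:bch} with $P=1$, every plain error of order at most $f$ acts on code states as some $E_\sigma$, up to a phase.

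\begin{lemma}\label{lem:gadget}
Consider an operation from Section~\ref{sec:model}, or the identity, on data qubits of one module or two adjacent modules.
There is a \emph{gadget} of $t^{12}$ slots which has the following properties for every record and every choice of at most $f$ Pauli faults.
\begin{enumerate}
\item[(a)] Its output is tidy for every input.
\item[(b)] On tidy inputs, it acts as $U\otimes\Xi$. Here, $\Xi$ acts on the remainders, and $U$ is the intended gate or the projector onto an outcome which is computed from the record.
\end{enumerate}
\end{lemma}
\begin{proof}
Each gadget consists of $O(t^3)$ cycles, and we pad the last one with idle slots.
Hence, (a) follows from Lemma~\ref{lem:cycle}(a).
For (b), it suffices by linearity to fix tidy input syndromes and to determine the product of the operators $\Lambda$ from Lemma~\ref{lem:cycle}(b).
We call a cycle \emph{clean} if it is not the first one and if neither it nor its predecessor contains a fault.
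Clean cycles act as intended, and at most $b:=2f+1$ cycles are not clean.
The identity gadget is one cycle without an access.
Logical Pauli gates are applied together with the correction at the end of a cycle.

\emph{Measurements.}
To measure a Pauli operator $P$ on at most three logical qubits of one block, we use $2b+1$ cycles and take the majority.
The clean cycles form a majority, and they project onto the outcomes which they report.
If these outcomes differ, the product is zero.
Otherwise, all other operators $\Lambda$ are functions of $P$ and act as scalars on this eigenspace.

\emph{Clifford gates within a block.}
Up to a phase, each such gate is a product of $O(1)$ rotations $(1\pm iQ)/\sqrt2$, where $Q$ is a Pauli operator on at most two logical qubits.
These are implemented by measurements, see e.g.\ Ref.~\cite{Litinski}.
With one workspace qubit, we measure $1\otimes Z$, then $Q\otimes Y$, and then $1\otimes X$.
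This applies a multiple of $1+iQ$ or $1-iQ$, depending on the outcomes.
If the sign is wrong, we apply $Q$.

\emph{$T$ gates and CZ gates between blocks.}
Together with the gates above, these generate all remaining operations.
We use a repetition code against phase errors and a round-robin circuit, following ideas from Refs.~\cite{AP,YTC}.
For each data qubit involved, we prepare $6b$ workspace qubits in $\ket+$ and apply a CX gate from each of them to the data qubit.
One more workspace qubit serves for the Clifford gates, which gives $6b+1=12f+7$ in total.
The data bit is now the parity of $6b+1$ bits $x_i$.
We have
\begin{align*}
\bigoplus_ix_i&\equiv\sum_ix_i-2\sum_{i<j}x_ix_j+4\sum_{i<j<l}x_ix_jx_l\pmod8,\\
2xy&=x+y-(x\oplus y),\\
4xyz&=x+y+z-(x\oplus y)-(x\oplus z)-(y\oplus z)+(x\oplus y\oplus z).
\end{align*}
Hence, the $T$ gate is a product of $O(b^3)$ gates $T^{\pm1}$ on parities of at most three bits, each of which is one access.
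Similarly, the CZ gate between two encoded bits is the product of the phases $(-1)^{x_iy_j}$.
Such a phase is one access if the blocks lie in adjacent modules.
If they lie in the same module, the second identity reduces it to three accesses with the Clifford gates $T^{\pm2}$.

For a cycle which is not clean, $\Lambda$ is diagonal and acts on at most three of the bits.
Thus, the product of all $\Lambda$ is the intended gate times a linear combination of $Z$ errors of weight at most $3b$.
We undo the CX gates and measure the $6b$ workspace qubits in the $X$ basis.
Consider one term of the linear combination.
If it has no $Z$ on the data qubit, at most $3b$ outcomes are $-1$.
Otherwise, at least $3b+1$ outcomes are $-1$, and we then apply $Z$ to the data qubit.
So every term either vanishes for the given record or applies the intended gate to the data.
\end{proof}

\section{Noise Suppression via Recursive Simulation}\label{sec:recursion}
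The data qubits of all modules form a new chip.
Its patches are larger, but its noise rate is much smaller.
We first make this precise by a level reduction in the spirit of Ref.~\cite{AGP}.
Afterwards, we iterate with growing codes as in Refs.~\cite{YK,GB}, such that the first level dominates the number of spare qubits.

\subsection{One Level of Simulation}\label{sec:onelevel}

\begin{lemma}\label{lem:sim}
Assume~\eqref{eq:par}.
There is an $\eps^{-8}$-sparse chip $H'$ on the data qubits, whose number is at least $n-t^{37}\kappa$, with the following property.
Every protocol on $H'$ can be translated into a protocol on $H$, such that each step becomes an \emph{epoch} of at most $\eps^{-5}$ steps and takes classical time $n^{O(1)}\eps^{-O(C)}$.
If $H$ has noise of rate $\eps$ and starts in a tidy state, then the data qubits and their outcomes evolve exactly as in the original protocol under noise of rate $\eps^C$.
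For an arbitrary initial state, the same holds after one initial idle epoch.
\end{lemma}
\begin{proof}
The number of data qubits follows from Lemma~\ref{lem:layout} and~\eqref{eq:loss}.
Two data qubits are adjacent in $H'$ if their modules are equal or adjacent.
Thus, $H'$ is connected.
By Lemma~\ref{lem:layout}(i), a module has at most $1/\eps$ qubits and is equal or adjacent to at most $1/\eps$ modules.
So $H'$ has degree at most $\eps^{-2}$.

\emph{Schedule.}
We greedily color the vertices and edges of $H'$ with at most $\eps^{-4}$ colors, such that two of them which meet the same module have different colors.
An epoch has one stage for each color, and a stage lasts $t^{12}$ slots of the highest class.
These are at most $1/\eps$ steps.
At the start of a stage, we run a gadget for every vertex and edge of its color.
This gadget executes the operation which the simulated step prescribes there, or the identity.
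It uses the slots of the slower module.
We fill the remaining time of each module with identity gadgets in its own slots.

The modules and the time interval of a gadget form its \emph{window}.
The windows do not depend on the protocol and are the same in every epoch.
For a window $W$, let $\Loc(W)$ be the set of faults $(F,u)$ such that $u$ lies in its time interval and, at the start of step $u$, one of its qubits is within distance one of $F$.
Only these faults can affect the gadget.
By Lemma~\ref{lem:layout}(iii), $\Loc(W)$ does not depend on the record.
If $j$ is the lowest class in $W$, then Lemma~\ref{lem:layout}(i) and (ii) give
\begin{align}\label{eq:loc}
|\Loc(W)|\le\frac{8t^{-17}}{\eps r_j}\cdot w(w+1)\cdot t^{12}\cdot96wr_j\le\frac1{t\eps}.
\end{align}
We call $W$ \emph{bad} if $\Phi$ contains more than $f$ faults of $\Loc(W)$.

\emph{Patches and faults of $H'$.}
Two windows \emph{conflict} if they are equal or if their sets $\Loc$ intersect.
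A fault belongs to at most $w(w+1)$ windows, so each window conflicts with at most $\eps^{-2}$ windows.
For each window $W$ of an epoch, we define a patch $F_W$ of $H'$.
It consists of the data qubits of all modules which are equal or adjacent to a module of a window in conflict with $W$.
It has at most $2\eps^{-4}$ qubits.
Every data qubit lies in at most $\eps^{-1}\cdot\eps^{-5}\cdot\eps^{-2}$ patches.
Hence, $H'$ is $\eps^{-8}$-sparse.

In every epoch $e$, we choose a maximal set of pairwise non-conflicting bad windows by a fixed rule.
Let $\Phi'$ contain $(F_W,e)$ and $(F_W,e+1)$ for each chosen window $W$.
By~\eqref{eq:ls} and~\eqref{eq:loc}, any $p$ windows with disjoint sets $\Loc$ are all bad with probability at most $t^{-(f+1)p}$.
Now, consider $q$ given faults of $H'$.
There are at most $2^q$ ways to assign each of them to the epoch which causes it.
Each assignment involves at least $q/2$ different windows, which must be bad and have disjoint sets $\Loc$.
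Thus, all $q$ faults lie in $\Phi'$ with probability at most $(2t^{-f/2})^q\le\eps^{Cq}$.

\emph{Correctness.}
We fix $\Phi$ and an epoch $e$.
A gadget is \emph{sound} if neither its window nor the preceding window of one of its modules is bad.
If a gadget is not sound, the responsible bad window conflicts with a chosen window $W$ in epoch $e-1$ or $e$.
Then all data qubits of the gadget lie in $F_W$, and $(F_W,e)\in\Phi'$.
Let $D$ be the set of data qubits in the faulty patches and faulty operations of the simulated step.
It follows that gadgets which are not sound act only on $D$ and on remainders.
Moreover, every operation which is not faulty acts outside $D$ and is executed by a sound gadget.

By enlarging the memory of the adversary, we may assume that the epoch is a linear map for each record $\rho$.
We write each faulty gate as the correct gate followed by an error.
Next, we expand all actions of the adversary in Pauli operators on the disturbed qubits, with coefficients acting on its memory.
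In each term, a gadget whose window is not bad suffers at most $f$ Pauli faults.
By Lemma~\ref{lem:gadget}(a) and linearity, every module is therefore tidy after each window which is not bad.
Thus, sound gadgets receive tidy inputs.
This also holds at the very beginning, either by assumption or due to the initial epoch.
By Lemma~\ref{lem:gadget}(b), every term acts outside $D$ as the product $U_y$ of the operations which are not faulty.
Here, $y$ denotes their outcomes, which depend on $\rho$ only.
Summing the terms, the epoch acts as $U_y\otimes\Xi_\rho$, where $\Xi_\rho$ acts on $D$, the remainders and the memory of the adversary.

This identity holds on a subspace which constrains only the remainders.
The operators $U_y^\dagger U_y$ are non-zero orthogonal projectors, and the epoch preserves the trace.
Hence, for each $y$, the operators $\Xi_\rho$ with outcomes $y$ form an instrument on this subspace.
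We give the remainders, the old memory and the physical record to a new adversary, who applies this instrument.
This is one step of $H'$ with faults $\Phi'$.

Finally, $t^f\le4t\eps^{-2C}$, so the classical running time follows from Lemma~\ref{lem:bch}.
\end{proof}

\subsection{Iterating the Simulation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $x:=n/\eps$, $\gamma:=4a+6$ and $C:=336\gamma$.
We define
\[\eps_1:=\eps,\qquad\eps_{i+1}:=\eps_i^C,\qquad t_1:=\lceil C\log(1/\eps)\rceil,\qquad t_{i+1}:=\lceil\eps_i^{-8}\rceil\le\eps_i^{-9}.\]
Let $L\ge1$ be minimal with $\eps_{L+1}\le x^{-\gamma}$.
Starting from $H_1=H$, we apply Lemma~\ref{lem:sim} to $H_i$ with parameters $\eps_i$ and $t_i$ and obtain $H_{i+1}$, for $i=1,\dots,L$.
If $\eps_0$ is small enough, the first two conditions in~\eqref{eq:par} hold at every level.

First, we count the qubits.
Level one loses at most $t_1^{37}\kappa$ of them.
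By Lemma~\ref{lem:kappa}, a level $i\ge2$ loses at most
\[\eps_{i-1}^{-333}\big(1+3\sqrt{\eps_i}\,n\big)=\eps_{i-1}^{-333}+3\eps_{i-1}^{C/2-333}n.\]
The second terms sum to at most $\eps n$.
If $L\ge2$, then minimality gives $\eps\ge\eps_{L-1}>x^{-1/336}$.
Hence, the first terms sum to at most
\[\eps_{L-1}^{-334}\le\eps^2\eps_{L-1}^{-336}\le\eps^2x=\eps n.\]
In total, we lose at most $(t_1^{37}+2)\kappa\le c\kappa\log^{37}(1/\eps)$ qubits.
Since $k\ge1$, each $H_i$ has more qubits than the bound on its own loss, so the third condition in~\eqref{eq:par} holds as well.
Thus, $H_{L+1}$ exists and has at least $k$ qubits.

For (a), we use the following protocol on $H_{L+1}$.
It measures all qubits and resets them to $\ket0$.
Next, it executes the gates one by one, routing with swaps along shortest paths.
Finally, it measures.
We translate it level by level and prepend an idle epoch each time.
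For (b), the protocol on $H_{L+1}$ idles for $\lceil x^a\rceil$ steps.
The encoder prepares code states at all levels, and the decoder discards all remainders.

In both cases, the protocol on $H_{L+1}$ has at most $4x^{a+1}$ steps and is exact if no fault occurs on $H_{L+1}$.
This chip has at most $n\eps_L^{-8}\le x\eps_{L+1}^{-1/2}$ patches.
Hence, a fault occurs with probability at most
\[4x^{a+2}\eps_{L+1}^{1/2}\le4x^{-a-1}\le x^{-a}.\]
The translations multiply the number of steps by at most $\prod_{i\le L}2\eps_i^{-5}\le\eps_L^{-12}$.
Since $\eps_L\ge x^{-\gamma}$, this factor and the classical running time are polynomial in $x$.
\end{proof}

\section{Consequences for Common Architectures and Sampling}\label{sec:appl}
We now evaluate $\kappa$ for lattices.
A family of graphs is \emph{$d$-dimensional} if there is a constant $\beta$ such that every ball of radius $r\ge1$ has between $\min\{n,r^d/\beta\}$ and $\beta r^d$ vertices.
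Lines are one-dimensional.
Square-shaped pieces of the square and the heavy-hexagonal lattice are two-dimensional.

\begin{corollary}\label{cor:lattice}
For a $d$-dimensional family, $\kappa=\Theta(1+\eps^{d/(d+1)}n)$.
Hence, under independent depolarizing noise of sufficiently small rate $\eps$ and for large $n$, the smallest fraction of spare qubits which permits storage for at least $1/\eps$ steps with score at least $1/2$ is
\[\Omega\big(\eps^{d/(d+1)}\big)\qquad\text{and}\qquad O\big(\eps^{d/(d+1)}\log^{37}(1/\eps)\big).\]
\end{corollary}
\begin{proof}
Let $r:=\eps^{-1/(d+1)}$, so that $r^{-d}=\eps r=\eps^{d/(d+1)}$.
A maximal set with pairwise distances larger than $2r$ costs at most $1+\beta n/r^d+2\eps rn$.
Conversely, either a solution has at least $n/(2\beta r^d)$ facilities, or half of the vertices have distance larger than $r$ from it.
The second statement follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}.
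\end{proof}

The lower bound only uses the upper estimate on balls.
It therefore applies to every planar layout with bounded qubit density and bounded coupler length.
In particular, adding short couplers to a heavy-hexagonal chip does not change the exponent $2/3$.

Next, we return to the mitigation of errors in samples, as raised in Ref.~\cite{WEL}.
A routed circuit which transports qubits across the whole chip has a depth of at least $\diam(H)$.
At depth $\tau$, independent noise causes $\lambda:=\eps n\tau$ faults on average.
Probabilistic error cancellation then multiplies the number of shots by $e^{\Theta(\lambda)}$ and returns expectation values~\cite{Temme}.

\begin{corollary}\label{cor:sampling}
Let $\tau\ge\diam(H)$ and $\lambda=\eps n\tau$.
Under the assumptions of Theorem~\ref{thm:upper}, its conclusion (a) holds with $O((1+\lambda)\log^{37}(1/\eps))$ spare qubits.
For a two-dimensional family, $O((1+\lambda^{2/3})\log^{37}(1/\eps))$ spare qubits suffice.
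\end{corollary}
\begin{proof}
Lemma~\ref{lem:kappa} gives $\kappa\le1+\lambda$.
In two dimensions, $\diam(H)=\Omega(\sqrt n)$ and thus $\eps=O(\lambda n^{-3/2})$.
Now, Corollary~\ref{cor:lattice} gives $\kappa=O(1+\lambda^{2/3})$.
\end{proof}

For example, let $1/\eps$ be polynomial in $n$ and let $\lambda=O(\log n)$, which is the regime where error cancellation is efficient.
Then a polylogarithmic number of spare qubits on the entire chip yields samples with inverse polynomial error.
The price is a polynomially longer circuit with mid-circuit measurements and feedback.

\section{Conclusion}\label{sec:concl}
In this work, we related the number of spare qubits of a noisy chip to a facility location problem on its coupling graph.
First, we proved a lower bound for quantum storage.
The earliest faults form a feasible set of facilities, and each of them costs one qubit.
The bound includes post-selection, since the score decays exponentially in the number of missing qubits.
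It does not concern sampling as such, because a particular distribution may be produced with fewer qubits by other means.

Our second contribution is a construction which meets this bound up to a factor polylogarithmic in $1/\eps$ on every connected chip of bounded degree, for small local stochastic noise.
It routes parity checks towards the facilities on nested time scales and corrects the resulting hooks with BCH codes.
We did not determine the optimal logarithmic factor.
Moreover, our exponents and thresholds are far too demanding for present hardware, and the slowdown is polynomial, compared to the quasi-polylogarithmic slowdown of Ref.~\cite{GB} for circuits on a line.
Reducing these overheads is a direction for future research.

Further open questions concern the model.
Our noise covers stochastic crosstalk, but not coherent errors such as an always-on ZZ coupling.
It would also be interesting to account for the latency of the classical controller, and to weight the vertices in Problem~\eqref{eq:fl} by individual error rates from calibration data.

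In summary, the number of spare qubits depends on how far information has to travel on the chip before it can be checked.
For storage on large square and heavy-hexagonal lattices, their optimal fraction is $\eps^{2/3}$ up to logarithmic factors.

\begin{thebibliography}{99}
\bibitem{Temme} K.~Temme, S.~Bravyi, and J.~M. Gambetta. Error mitigation for short-depth quantum circuits. \emph{Phys. Rev. Lett.}, 119:180509, 2017.
\bibitem{Quek} Y.~Quek, D.~Stilck Fran\c{c}a, S.~Khatri, J.~J. Meyer, and J.~Eisert. Exponentially tighter bounds on limitations of quantum error mitigation. \emph{Nature Physics}, 20:1648--1658, 2024.
\bibitem{WEL} F.~Wagner, D.~J. Egger, and F.~Liers. Optimized noise suppression for quantum circuits. arXiv:2401.06423, 2024.
\bibitem{AB} D.~Aharonov and M.~Ben-Or. Fault-tolerant quantum computation with constant error rate. \emph{SIAM J. Comput.}, 38(4):1207--1282, 2008.
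\bibitem{Gottesman} D.~Gottesman. Fault-tolerant quantum computation with constant overhead. \emph{Quantum Inf. Comput.}, 14:1338--1372, 2014.
\bibitem{FGL} O.~Fawzi, A.~Grospellier, and A.~Leverrier. Constant overhead quantum fault-tolerance with quantum expander codes. In \emph{Proc. FOCS}, 2018.
\bibitem{YK} H.~Yamasaki and M.~Koashi. Time-efficient constant-space-overhead fault-tolerant quantum computation. \emph{Nature Physics}, 20:247--253, 2024.
\bibitem{GB} C.~Gidney and T.~Bergamaschi. A constant rate quantum computer on a line. arXiv:2502.16132, 2025.
\bibitem{CR1} R.~Chao and B.~W. Reichardt. Quantum error correction with only two extra qubits. \emph{Phys. Rev. Lett.}, 121:050502, 2018.
\bibitem{CR2} R.~Chao and B.~W. Reichardt. Fault-tolerant quantum computation with few qubits. \emph{npj Quantum Inf.}, 4:42, 2018.
\bibitem{Reichardt} B.~W. Reichardt. Fault-tolerant quantum error correction for Steane's seven-qubit color code with few or no extra qubits. arXiv:1804.06995, 2018.
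\bibitem{TCL} T.~Tansuwannont, C.~Chamberland, and D.~Leung. Flag fault-tolerant error correction, measurement, and quantum computation for cyclic CSS codes. arXiv:1803.09758, 2018.
\bibitem{CPC} E.~van~den Berg, S.~Bravyi, J.~M. Gambetta, P.~Jurcevic, D.~Maslov, and K.~Temme. Single-shot error mitigation by coherent Pauli checks. \emph{Phys. Rev. Research}, 5:033193, 2023.
\bibitem{FMS} O.~Fawzi, A.~M\"uller-Hermes, and A.~Shayeghi. A lower bound on the space overhead of fault-tolerant quantum computation. arXiv:2202.00119, 2022.
\bibitem{NCV} A.~K. Nayak, E.~Chitambar, and L.~R. Varshney. Reliable quantum memories with unreliable components. arXiv:2406.05599, 2024.
\bibitem{BPT} S.~Bravyi, D.~Poulin, and B.~Terhal. Tradeoffs for reliable quantum information storage in 2D systems. \emph{Phys. Rev. Lett.}, 104:050503, 2010.
\bibitem{BFS} N.~Baspin, O.~Fawzi, and A.~Shayeghi. A lower bound on the overhead of quantum error correction in low dimensions. arXiv:2302.04317, 2023.
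\bibitem{JV} K.~Jain and V.~V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. \emph{J. ACM}, 48(2):274--296, 2001.
\bibitem{DN} C.~M. Dawson and M.~A. Nielsen. The Solovay--Kitaev algorithm. \emph{Quantum Inf. Comput.}, 6:81--95, 2006.
\bibitem{SRN} B.~Skinner, J.~Ruhman, and A.~Nahum. Measurement-induced phase transitions in the dynamics of entanglement. \emph{Phys. Rev. X}, 9:031009, 2019.
\bibitem{Meyerson} A.~Meyerson. Online facility location. In \emph{Proc. FOCS}, 2001.
\bibitem{GrasslBeth} M.~Grassl and T.~Beth. Quantum BCH codes. arXiv:quant-ph/9910060, 1999.
\bibitem{MS} F.~J. MacWilliams and N.~J.~A. Sloane. \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977. Chapters 7--9.
\bibitem{Shor} P.~W. Shor. Fault-tolerant quantum computation. In \emph{Proc. FOCS}, 1996.
\bibitem{AGP} P.~Aliferis, D.~Gottesman, and J.~Preskill. Quantum accuracy threshold for concatenated distance-3 codes. \emph{Quantum Inf. Comput.}, 6:97--165, 2006.
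\bibitem{Litinski} D.~Litinski. A game of surface codes: Large-scale quantum computing with lattice surgery. \emph{Quantum}, 3:128, 2019.
\bibitem{AP} P.~Aliferis and J.~Preskill. Fault-tolerant quantum computation against biased noise. \emph{Phys. Rev. A}, 78:052331, 2008.
\bibitem{YTC} T.~J. Yoder, R.~Takagi, and I.~L. Chuang. Universal fault-tolerant gates on concatenated stabilizer codes. \emph{Phys. Rev. X}, 6:031039, 2016.
\end{thebibliography}

\end{document}
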